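\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,latexsym,natbib}

\newtheorem{theo}{Theorem}
\newcommand{\epr}{\hfill $\Box$}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Un}{\mathbf{1}}
\newcommand{\Zero}{\mathbf{0}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\BS}{\mathbb{S}}
\newcommand{\BR}{\mathbb{R}}

\begin{document}

\title{Marginally stable means for compositional data:\\ a short proof by folding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note is concerned with the main theorem of Allard and Marchant, by which a reflexive and marginally stable mean of compositions with three or more parts is a weighted arithmetic mean, provided that it is continuous or nonnegative. A short and self-contained proof is given. Where earlier proofs call on the solution of the Cauchy or Pexider equation, it is observed here that the largest deviation from linearity is equal to half of itself. The continuous and the nonnegative cases are settled together, with no approximation by rational numbers and no extension of the domain. As a complement, the companion statement on proportional covariance models is shown to need a correction, and a corrected version is proved.
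\end{abstract}

\section{Introduction}
\label{sec:intro}

This note is concerned with the averaging of compositions, that is, of points of the simplex
$$\BS^{p-1}=\{(x^1,\dots,x^p)\in[0,1]^p:\ x^1+\cdots+x^p=1\}.$$
Take soil samples made of sand, silt and clay. If some silt is reclassified as clay, the average proportion of sand should stay as it was. \citet{AM} call this requirement marginal stability. Their main theorem (Theorem 2 in their paper) says that, together with mild conditions, it leaves only the weighted arithmetic means, with one set of weights shared by all parts.

\medskip

The same question had been studied for the allocation of a budget and for the pooling of probabilities. For nonnegative means, the answer goes back to \citet{AW}, \citet{McConway} and \citet{Wagner}. Extensions can be found in \citet{ANW} and \citet{DL}. The proofs known to us first reduce the axioms to an additive functional equation, and then rely on the classical description of its regular solutions.

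\medskip

We keep the classical reduction and replace the second stage by one line. The deviation $r(t)$ from linearity, when a single observation varies, satisfies $r(1-t)=r(t)$ and $r(t/2)=r(t)/2$ on $[0,1]$. Folding the interval in two therefore preserves the supremum of $r$, and also halves it. The resulting proof quotes no theorem on functional equations.

\medskip

Section~\ref{sec:primer} describes the existing arguments and the origin of the ideas used here. The theorem is stated in Sect.~\ref{sec:mean} and proved in Appendix A. Section~\ref{sec:cov} and Appendix B, which that proof does not use, deal with covariance models. Section~\ref{sec:discussion} sums up.

\section{A primer to the existing proofs}
\label{sec:primer}

\subsection{The route through Cauchy's equation}

\citet{AM} obtain a Pexider equation with three unknown functions of $n$ variables. They restrict it to a smaller cube, take its bounded solutions from \citet[p.~302]{Aczel}, return to the full cube by exchanging the roles of the parts, and eliminate the additive constants. The pooling literature is more direct, since it shows first that the unknown functions coincide. It then remains to prove that a regular solution of
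\begin{equation}
\label{eq:cauchy}
f(s+t)=f(s)+f(t),\qquad s,\ t,\ s+t\in[0,1],
\end{equation}
is linear. The usual elementary argument shows $f(mt)=mf(t)$ by induction, deduces $f(q)=qf(1)$ for rational $q$, and approximates real numbers by rational ones. The last step uses a limit if $f$ is continuous, and monotonicity with a two-sided bound if $f$ is nonnegative. Another way is to extend $f$ to an additive function on $\BR$ and to apply a regularity theorem there. The verifications that this requires are written out in \citet[Theorem 1]{WW}.

\subsection{Doubling a bounded error}

The principle that a bounded error must vanish if it can always be doubled is well known. It drives, for instance, the proof of the Mazur--Ulam theorem in \citet{Nica}, which builds on one by V\"ais\"al\"a. Closer to our setting, recursions anchored at the endpoints of an interval are a standard tool in the stability theory of Jensen-type equations; see \citet{Shavit} and the references there. No novelty is claimed for this principle. The point of the present note is that it disposes of the whole analytic part of the characterization.

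\section{The characterization of the mean}
\label{sec:mean}

A mean is a mapping $\bM=(M^1,\dots,M^p):(\BS^{p-1})^n\to\BR^p$ such that $M^1+\cdots+M^p=1$. Negative components are allowed. The axioms of \citet{AM} are the following.

\begin{enumerate}
\item[C1] Reflexivity: $\bM(\bx,\dots,\bx)=\bx$ for every composition $\bx$.
\item[C2] Marginal stability: for every $k$, the value $M^k(\bx_1,\dots,\bx_n)$ is unchanged when one observation $\bx_i$ is replaced by a composition with the same $k$th part.
\item[C3] Continuity: $\bM$ is a continuous function of each $\bx_i$, the others being fixed.
\item[C4] Symmetry: $\bM$ does not depend on the order of the observations.
\end{enumerate}

\begin{theo}[Allard and Marchant]
\label{theo:main}
Let $p\geq3$ and $n\geq2$, and consider the representation
\begin{equation}
\label{eq:linear}
\bM(\bx_1,\dots,\bx_n)=\sum_{i=1}^n\lambda_i\bx_i,\qquad \sum_{i=1}^n\lambda_i=1,
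\end{equation}
with weights that do not depend on the sample.
\begin{enumerate}
\item[A)] A mean satisfies C1--C3 if and only if it has the form (\ref{eq:linear}) with real weights.
\item[B)] A mean takes its values in $\BS^{p-1}$ and satisfies C1--C2 if and only if it has the form (\ref{eq:linear}) with nonnegative weights.
\end{enumerate}
In either case, C4 forces $\lambda_1=\cdots=\lambda_n=1/n$, so that $\bM$ takes its values in $\BS^{p-1}$.
\end{theo}

The proof, in Appendix A, has two ingredients. A transfer of mass between two parts gives additivity; this is the classical step of Acz\'el, Wagner and McConway. Folding then gives linearity. Regularity serves only to bound a function of one variable, so that continuity in each observation separately is enough. The original proof applies the extreme value theorem on $[0,1]^n$, which calls for joint continuity.

\medskip

A third part is needed to make room for the transfer. For $p=2$ and $n=3$, the componentwise median satisfies C1--C4 and is not linear. Some argument of the strength of the folding step is also needed. Indeed, for any solution $f$ of Eq.~(\ref{eq:cauchy}), the formula $M^k=x_1^k+f(x_1^k)-f(x_2^k)$ defines a mean satisfying C1 and C2. Part A thus contains the linearity of the continuous solutions of Eq.~(\ref{eq:cauchy}).

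\section{A complement on geostatistical data}
\label{sec:cov}

Theorem~\ref{theo:main} leads one to ask when the co-kriging of the mean has the form (\ref{eq:linear}). Let $\bX=(X^1,\dots,X^p)$, $p\geq 2$, be a second-order stationary field on $\BR^d$, and let $\bC(\bh)$ be the matrix with entries $C_{kl}(\bh)=\mathrm{Cov}\{X^k(\bs),X^l(\bs+\bh)\}$. Say that $\bX$ has \emph{common weights} if, for all $n$ and all distinct sites $\bs_1,\dots,\bs_n$, some combination $\sum_j\lambda_j\bX(\bs_j)$ with $\sum_j\lambda_j=1$ is a best linear unbiased estimator of the mean vector. Under the usual unbiasedness constraints, an estimator can be modified exactly by the linear combinations of the increments $X^k(\bs_i)-X^k(\bs_{i'})$. It is therefore best if and only if it is uncorrelated with all of them, which here means that
\begin{equation}
\label{eq:krig}
\sum_{j=1}^n\lambda_j\,\bC(\bs_j-\bs_i)\quad\hbox{does not depend on } i.
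\end{equation}

Theorem 3 of \citet{AM}, on which their Theorem 4 rests, asserts that common weights force a proportional model, that is, a covariance matrix times a single correlation function. This is not quite true, because condition (\ref{eq:krig}) is insensitive to a constant matrix added to $\bC$. For an example, let $W$ and all the $U(\bs)$ and $V(\bs)$ be independent and uniform on $\{-1/9,1/9\}$, and set
$$\bX(\bs)=\left(\tfrac13+U(\bs)+W,\ \ \tfrac13+V(\bs),\ \ \tfrac13-U(\bs)-V(\bs)-W\right)\in\BS^2 .$$
The positive weights $\lambda_j=1/n$ satisfy (\ref{eq:krig}). Yet the correlation between two distinct sites is $1/2$ for the first part and $0$ for the second. Dropping the third part gives an example with invertible covariance matrices. The statement becomes correct when covariances are replaced by variograms.

\begin{theo}
\label{theo:cov}
Suppose that $\gamma(\bh)=C_{11}(\Zero)-C_{11}(\bh)$ is positive for $\bh\neq\Zero$. Then $\bX$ has common weights if and only if, for some covariance matrix $\bSigma$,
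\begin{equation}
\label{eq:vario}
\bC(\Zero)-\bC(\bh)=\gamma(\bh)\,\bSigma,\qquad \bh\in\BR^d.
\end{equation}
If $\bC(\bh)$ tends to zero as $\|\bh\|\to\infty$, this holds if and only if the model is proportional.
\end{theo}

The proof is given in Appendix B. The hypothesis on $\gamma$ follows from the invertibility of the covariance matrices, which Allard and Marchant use. That proportional models have common weights is classical \citep{HC}. No characterization is claimed for kriging under nonnegativity constraints.

\section{Discussion}
\label{sec:discussion}

Two things have been done in this note.
\begin{itemize}
\item The characterization of marginally stable means has been proved in full, for signed and for nonnegative weights. A single comparison of suprema, Eq.~(\ref{eq:fold}), replaces the rational homogeneity and the density or extension arguments behind the earlier proofs. The theorem itself and the reduction to additivity are not new.
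\item Common co-kriging weights have been shown to characterize even covariance functions with proportional variograms. The conclusion of \citet{AM} about unconstrained co-kriging therefore stands for models whose covariances vanish at infinity.
\end{itemize}

\newpage

\subsection*{Appendix A: Proof of Theorem \ref{theo:main}}

The means (\ref{eq:linear}) clearly satisfy C1--C3, and their values lie in $\BS^{p-1}$ if the weights are nonnegative. We prove both converses at once. View a sample as a table with rows $\bx_1,\dots,\bx_n$. Its columns can be any $p$ vectors of $[0,1]^n$ that add up to $\Un=(1,\dots,1)$.

\medskip

\noindent\emph{Transfer.} Applying C2 to one row after another shows that $M^k$ is a function $F_k$ of the $k$th column alone. By C1, $F_k(\Zero)=0$ and $F_k(\Un)=1$. Let $k\neq l$ and $\bu,\bv,\bu+\bv\in[0,1]^n$. Put $\bu$ in column $k$, $\bv$ in column $l$, $\Un-\bu-\bv$ in a third column, and zeros elsewhere. Now empty column $l$ into column $k$. Neither the other components of $\bM$ nor its total change, so
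$$F_k(\bu)+F_l(\bv)=F_k(\bu+\bv).$$
Taking $\bu=\Zero$ shows that all the $F_k$ are the same function $F$, which is thus additive.

\medskip

\noindent\emph{Folding.} Let $\be_i$ be the $i$th unit vector of $\BR^n$. Set $\lambda_i=F(\be_i)$ and
$$r(t)=|F(t\be_i)-\lambda_i t|,\qquad 0\leq t\leq1 .$$
This function is bounded. In part B, this is because $0\leq F\leq1$. In part A, it is continuous by C3, since $F(t\be_i)$ is the value of $M^1$ when row $i$ is $(t,1-t,0,\dots,0)$ and the other rows are $(0,1,0,\dots,0)$. Additivity gives $F(t\be_i)+F((1-t)\be_i)=\lambda_i$ and $2F(t\be_i/2)=F(t\be_i)$, whence $r(1-t)=r(t)$ and $r(t/2)=r(t)/2$. Using these two identities in turn,
\begin{equation}
\label{eq:fold}
\sup_{[0,1]}r\;=\;\sup_{[0,1/2]}r\;=\;\frac12\,\sup_{[0,1]}r .
\end{equation}
Hence $r=0$, and $F(\bu)=\sum_iF(u_i\be_i)=\sum_i\lambda_iu_i$. Since $F(\Un)=1$, this is (\ref{eq:linear}). In part B, $\lambda_i=F(\be_i)\geq0$. Under C4 the numbers $F(\be_i)$ are all equal, and so equal to $1/n$. \epr

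\subsection*{Appendix B: Proof of Theorem \ref{theo:cov}}

Assume (\ref{eq:vario}), and choose weights adding up to $1$ that minimize the variance of $\sum_j\lambda_jX^1(\bs_j)$. They satisfy the $(1,1)$ entry of (\ref{eq:krig}), hence all its entries by (\ref{eq:vario}).

\medskip

Conversely, assume common weights. For two sites $\Zero$ and $\bh$, the $(1,1)$ entry of (\ref{eq:krig}) forces both weights to be $1/2$, and (\ref{eq:krig}) then reads $\bC(\bh)=\bC(-\bh)$. Now fix $k$, $l$ and $\bh\neq\Zero$, and choose $\sigma_{kl}$ so that the even function $D=C_{kl}(\Zero)-C_{kl}-\sigma_{kl}\gamma$ vanishes at $\bh$. We show that $D=0$.

Let $\bx,\by,\bz$ be distinct sites, with weights $a,b,c$. For $g=\gamma$ and for $g=D$, writing $g_{xy}=g(\bx-\by)$, condition (\ref{eq:krig}) gives
$$b\,g_{xy}+c\,g_{xz}=a\,g_{xy}+c\,g_{yz}=a\,g_{xz}+b\,g_{yz}.$$
These three linear forms in $(g_{xy},g_{xz},g_{yz})$ have determinant $-2abc$. If $abc\neq0$, the solutions form a line, so $D$ is one and the same multiple of $\gamma$ on the three sides of the triangle. If the weight of a vertex is zero, the case $g=\gamma$ shows that the other two weights are $1/2$. Then, for both functions, the value on the side opposite that vertex is the sum of the values on the other two sides. In every case,
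$$D_{xy}=0\quad\hbox{implies}\quad |D_{xz}|=|D_{yz}|.$$
If moreover this common value is not zero, a weight must vanish. Either $c=0$, the signs of $D_{xz}$ and $D_{yz}$ differ, and $\gamma_{xy}=\gamma_{xz}+\gamma_{yz}$; or $ab=0$, the signs agree, and $\gamma_{xy}=|\gamma_{xz}-\gamma_{yz}|$. With $\varphi=\gamma\operatorname{sign}D$, both cases read $\gamma_{xy}=|\varphi_{xz}-\varphi_{yz}|$.

Taking $\bx=\Zero$ and $\by=\bh$, and recalling that $D(\Zero)=D(\pm\bh)=0$, we see that $|D|$ has period $\bh$. In particular $D(m\bh)=0$ for all integers $m$. Suppose that $D(\bz)\neq0$, and set $t_m=\varphi(\bz-m\bh)$. The triangles $(m\bh,m'\bh,\bz)$ give
$$|t_m-t_{m'}|=\gamma((m-m')\bh)>0,\qquad m\neq m'.$$
The sequence $(t_m)$ thus moves by steps $\pm\gamma(\bh)$ and never turns back. Hence $\gamma(m\bh)=m\gamma(\bh)$ for all $m\geq1$, which contradicts $\gamma\leq2C_{11}(\Zero)$. This proves (\ref{eq:vario}) with $\bSigma=[\sigma_{kl}]$, which is a covariance matrix because $2\gamma(\bh)\bSigma=\mathrm{Var}\{\bX(\bh)-\bX(\Zero)\}$.

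\medskip

Finally, every proportional model satisfies (\ref{eq:vario}). If $\bC$ vanishes at infinity, letting $\|\bh\|\to\infty$ in (\ref{eq:vario}) gives $\bC(\Zero)=C_{11}(\Zero)\bSigma$, and therefore $\bC(\bh)=C_{11}(\bh)\bSigma$ for all $\bh$. \epr

\end{document}
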